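# The Gaussian Approximation in Power-Scheduled Kalman Filtering Holds Uniformly in Time and Dimension at Low Per-Measurement SNR

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kalman filters with innovation-threshold scheduling are derived by assuming that the predicted density is Gaussian, although it is not. This paper bounds the error of that assumption for the componentwise power scheduler with packet drops, which includes pure event triggering. Suppose that the thresholds are bounded and that each thresholded scalar measurement has predicted signal-to-noise ratio (SNR) at most a small constant $\kappa$. Then, given any pattern of arrivals and losses, every $d$-dimensional marginal of the exact conditional density is within mean relative entropy $O(d\kappa^2)$ of the assumed Gaussian. This order in $\kappa$ is sharp. The filter attains the minimum mean squared error up to a factor $1+O(\kappa^2)$, and the covariance it reports is correct up to a factor $1\pm O(\kappa)$. The constants depend only on the largest threshold. They do not depend on the system matrices, the dimensions, the drop probability or the time. A three-state example shows that the covariance guarantee fails at a large finite SNR.

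## I. Introduction

Battery-driven nodes in a wireless sensor network must ration their transmissions. A common rule compares each normalized innovation with a threshold and spends energy only on the large ones. A missing packet is then informative, since it tells the estimator that the innovation was small.

Using this information exactly requires a nonlinear filter. Following the treatment of quantized innovations in [1], the usual remedy is to replace the conditional density by a Gaussian after every measurement. This gives the event-based estimator of Wu, Jia, Johansson and Shi [2] and the sequential estimator of You and Xie [3]. Wang, Chen, Sun and Cai [4] extended the latter to two power levels and a lossy channel. In [4], the minimum mean squared error (MMSE) property, the power consumption and the modified algebraic Riccati equation (MARE) all rest on the Gaussian assumption.

The assumption is not harmless. Sukhavasi and Hassibi [5] characterized the exact conditional law under quantization and discussed filters whose errors do not follow their Riccati recursions. The stochastic triggers of [6], [7] keep the law Gaussian, but do so by changing the scheduler. Emulation arguments [8] bound the distance to a fixed-gain observer without validating a reported covariance. For a static parameter, large-sample results exist for scheduled measurements [9] and for Gaussian moment matching [10], [11]. Time-uniform bounds for the linearized Kalman filter, with model-dependent constants, appear in [12]. We know of no earlier result showing that the approximation errors in [2]–[4] do not accumulate over time or over sensors.

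This paper gives such a result for the filter of [4]. It also covers the filter of [3] and the scalar-output filter of [2]. The thresholds are assumed bounded, and $\kappa$ bounds the predicted SNR of a *single* thresholded measurement. The total SNR of the network is unrestricted. The contributions are as follows.

1. For small $\kappa$ and every arrival pattern, the true error is symmetric and more log-concave than a Gaussian with $1+O(\kappa)$ times the reported covariance (Theorem 1). When enough low-power packets get through, the factor is explicit and $\kappa$ need not be small.
2. For small $\kappa$, the exact conditional density is close to the assumed one, at the sharp rate $\kappa^2$ in relative entropy. The filter is MMSE to second order (Theorem 2).
3. For small $\kappa$ and deterministic thresholds, the predicted power consumption and the MARE describe the true system up to errors $O(\kappa^2)$ and $O(\kappa)$, respectively (Theorem 3).
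4. A large finite bound on the SNR gives no patternwise covariance guarantee at all (Theorem 4).

The main obstacle is that an arrival favors large innovations. Conditioning on it produces a factor that is not log-concave, and may even disconnect the support. We show that each such factor acts on one weakly coupled coordinate, and can be integrated out with no loss of convexity.

Section II gives the model. Section III recalls the filter and derives the exact law of its error. Section IV proves the results, and Section V concludes.

*Notations:* Matrix inequalities refer to the positive semidefinite order. The density of $\mathcal N(0,S)$ is $\phi_S$, the standard normal tail is $\bar\Phi$, and $*$ denotes convolution. Relative entropy is $\mathrm{KL}(\cdot\|\cdot)$. Subscripts as in $U_p$, $U_{pz}$ denote directional derivatives. The letters $K$ and $\kappa_0\le 1/2$ denote positive constants that depend only on the threshold bound $\bar\eta$. From line to line, $K$ may grow and $\kappa_0$ may shrink.

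## II. Problem Formulation and Preliminaries

Consider the system
$$x_{k+1}=Ax_k+w_k,\qquad y_k^i=C_ix_k+v_k^i,\quad i=1,\dots,m,\tag{1}$$
with $x_k\in\mathbb R^n$. The variables $x_0\sim\mathcal N(\hat x_0,P_0)$, $w_k\sim\mathcal N(0,Q)$ and $v_k^i\sim\mathcal N(0,R_i)$ are independent.

Each period has $m$ slots, and $y_k^i$ is sent in slot $i$. A high-power packet always arrives. A low-power packet arrives with probability $\beta\in[0,1)$, independently of everything else. The case $\beta=0$ is pure event triggering.

**Assumption 1.** $P_0>0$, $AA^\top+Q>0$, and $R_i>0$ for all $i$.

**Assumption 2.** Each slot has a threshold $\eta\in[0,\bar\eta]$, where $0<\bar\eta<\infty$. The threshold may depend on the slot and on which earlier packets arrived.

*Remark 1.* Neither stability nor observability is assumed. The proofs apply unchanged to time-varying matrices.

A standard normal variable conditioned to lie in $[-\eta,\eta]$ has variance $1-\nu(\eta)$, where
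$$\nu(\eta)=\sqrt{\frac2\pi}\,\frac{\eta e^{-\eta^2/2}}{1-2\bar\Phi(\eta)}=\frac1{1+\theta(\eta)},\qquad \theta(\eta)=\sum_{j\ge1}\frac{\eta^{2j}}{(2j+1)!!}.\tag{2}$$
Put $\nu(0)=1$ and $\bar\theta=\theta(\bar\eta)$.

We use five published results.

- *Prékopa* [13]. Marginals of log-concave functions are log-concave.
- *Brascamp–Lieb* [14]. For a density $e^{-V}$ on $\mathbb R^N$ or on an interval, with $\nabla^2V>0$, one has $\operatorname{Var}F\le\mathbb E[\nabla F^\top(\nabla^2V)^{-1}\nabla F]$.
- *Gross* [15]. For a density $f$, one has $\mathrm{KL}(f\|\phi_I)\le\frac12\int f\,|\nabla\log(f/\phi_I)|^2$.
- *Efron–Stein* [16]. For independent coordinates, $\operatorname{Var}F\le\sum_l\mathbb E\operatorname{Var}_lF$, where $\operatorname{Var}_l$ acts on coordinate $l$ alone.
- *Royen* [17]. Symmetric convex sets are nonnegatively correlated under every centered Gaussian law.

## III. Power Scheduling and the Exact Law of the Sequential Filter

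The scheduler and estimator of [4] are as follows.

> **Algorithm 1.** Start from $(\hat x,P)=(\hat x_0,P_0)$. In each period, set $\hat x\leftarrow A\hat x$ and $P\leftarrow APA^\top+Q$. Then, for $i=1,\dots,m$:
>
> 1. Compute $\sigma^2=C_iPC_i^\top+R_i$ and $z=(y_k^i-C_i\hat x)/\sigma$.
> 2. Send $y_k^i$ at high power if $|z|>\eta$, and at low power otherwise.
> 3. If the packet arrives, set $\hat x\leftarrow\hat x+PC_i^\top z/\sigma$ and $t=1$. Otherwise keep $\hat x$ and set $t=\nu(\eta)$.
> 4. Set $P\leftarrow g_t(P):=P-t\,PC_i^\top(C_iPC_i^\top+R_i)^{-1}C_iP$.

The *predicted SNR* of the slot is $r=C_iPC_i^\top/R_i$, evaluated before the update. The matrix inversion lemma gives
$$g_t(P)^{-1}=P^{-1}+\frac{t}{1+(1-t)r}\,\frac{C_i^\top C_i}{R_i}.\tag{3}$$

Fix an arbitrary moment, just after a prediction or just after a slot. Write $x,\hat x,P$ for the current values, $e=x-\hat x$ for the error, and $\mathcal I$ for everything the estimator has observed. The *pattern* $\omega$ is the list of arrivals and losses so far. It determines $P$ and all thresholds and predicted SNRs so far.

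**Definition 1.** A pattern of positive probability is *$\kappa$-regular* if $r\le\kappa$ in each of its slots with $\eta>0$.

*Remark 2.* Suppose that the ordinary sequential Kalman filter has predicted SNR at most $\kappa_1<1/\bar\theta$ in the slots with $\eta>0$. Then every pattern is $\kappa$-regular with $\kappa=\kappa_1(1+\bar\theta)/(1-\kappa_1\bar\theta)$. Indeed, by (3) and induction, $P$ is at most $1+(1+\kappa)\bar\theta=\kappa/\kappa_1$ times the Kalman covariance. For an arbitrary system, regularity can be enforced by setting $\eta=0$ whenever $r>\kappa$.

It is convenient to remove the dynamics. Collect the normalized initial state and process noises in one vector $X\sim\mathcal N(0,I)$, so that $x_k=\mathbb Ex_k+T_kX$. Run steps 1–4 on the static vector $X$, with rows $C_iT_k$. Number the slots $j=1,\dots,\ell$. Let $\varepsilon_j$ and $\Pi_j$ be the error and reported covariance after slot $j$, with $\varepsilon_0=X$ and $\Pi_0=I$.

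The block of $X$ that generates $w_k$ is untouched until period $k+1$. By induction, the static filter therefore has the same innovations as Algorithm 1, and
$$e=T\varepsilon_\ell,\qquad P=T\Pi_\ell T^\top,\tag{4}$$
where $T$ is the current $T_k$. By Assumption 1, $T$ has full row rank.

For slot $j$, put
$$c_j=(C_iT_k)^\top/\sigma_j,\qquad q_j=\Pi_{j-1}c_j,\qquad s_j=c_j^\top q_j=\frac{r_j}{1+r_j}.$$
Then $z_j=u_j+\sqrt{1-s_j}\,n_j$, where $u_j=c_j^\top\varepsilon_{j-1}$ and $n_j$ is the normalized measurement noise. Also $\Pi_j=\Pi_{j-1}-t_jq_jq_j^\top$.

Now fix a pattern $\omega$. Let $\mathcal L$ be its losses, $\mathcal A$ its arrivals, and $\mathcal A_+$ its arrivals with positive threshold. Define
$$\xi=\big(\xi^0,(z_l)_{l\in\mathcal A}\big),\qquad \xi^0=\Pi_\ell^{-1/2}\varepsilon_\ell .$$
For $j\in\mathcal L$, define the deterministic vector $m_j$ by
$$u_j=c_j^\top\Big(\varepsilon_\ell+\sum_{l\in\mathcal A,\,l>j}q_lz_l\Big)=m_j^\top\xi,\tag{5}$$
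and let $m_{jl}$ be the coefficient of $z_l$. Finally, suppressing the slot index, set
$$h=\frac{\nu}{1-\nu s},\qquad L(u)=\int_{-\eta}^{\eta}\phi_{1-s}(z-u)\,dz,$$
$$\psi(u)=-\log L(u)-\tfrac12hu^2,\qquad \pi(z)=\beta+(1-\beta)\mathbf 1\{|z|>\eta\}.$$

**Proposition 1.** *For every pattern $\omega$ of positive probability, the following hold.*

1. *Given $\omega$, the vector $\xi$ has an even density proportional to*
$$e^{-H(\xi)}\prod_{l\in\mathcal A_+}\pi_l(z_l),\qquad H(\xi)=\tfrac12|\xi|^2+\sum_{j\in\mathcal L}\psi_j(m_j^\top\xi).\tag{6}$$
2. *For $j\in\mathcal L$ and $l\in\mathcal A$,*
$$\sum_{i\in\mathcal L}h_im_im_i^\top\le I,\qquad |m_j|^2\le s_j,\qquad\sum_{i\in\mathcal L}h_im_{il}^2\le s_l.\tag{7}$$
3. *The matrices $\Lambda_j=I-\sum_{i\in\mathcal L,\,i\ge j}h_im_im_i^\top$ are positive definite, and $m_j^\top\Lambda_j^{-1}m_j=s_j$ for $j\in\mathcal L$.*

*Proof.* With the pattern fixed, all the recursions are linear. At an arrival, $(\varepsilon_{j-1},n_j)\mapsto(\varepsilon_j,z_j)$ is a linear bijection that takes the covariance $\operatorname{diag}(\Pi_{j-1},1)$ to $\operatorname{diag}(\Pi_j,1)$. At a loss, $\varepsilon_j=\varepsilon_{j-1}$ and $\Pi_j^{-1}=\Pi_{j-1}^{-1}+h_jc_jc_j^\top$. Writing $E_j=\varepsilon_j^\top\Pi_j^{-1}\varepsilon_j$, we obtain
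$$E_{j-1}+n_j^2=E_j+z_j^2\quad(j\in\mathcal A),\qquad E_{j-1}+h_ju_j^2=E_j\quad(j\in\mathcal L).$$
Summing from $j$ to $\ell$ gives
$$\xi^\top\Lambda_j\xi=E_{j-1}+\sum_{l\in\mathcal A,\,l<j}z_l^2+\sum_{l\in\mathcal A,\,l\ge j}n_l^2.\tag{8}$$
The variables on the right, including $\varepsilon_{j-1}$, form a linear coordinate system. Hence $\Lambda_j>0$, and $\varepsilon_{j-1}$ has covariance $\Pi_{j-1}$ under $\mathcal N(0,\Lambda_j^{-1})$. This proves 3) and the first inequality in (7).

Given $X$ and all the $n_j$, the pattern has probability
$$\prod_{l\in\mathcal A}\pi_l(z_l)\prod_{j\in\mathcal L}(1-\beta)\mathbf 1\{|z_j|\le\eta_j\}.$$
The noise of a lost packet occurs only in its own indicator, and integrating it out gives $L_j(u_j)$. By (8) with $j=1$, the remaining Gaussian density is proportional to $\exp(-\xi^\top\Lambda_1\xi/2)$. This proves 1).

Finally, (5) gives
$$|m_j|^2=c_j^\top\Big(\Pi_\ell+\sum_{l\in\mathcal A,\,l>j}q_lq_l^\top\Big)c_j\le c_j^\top\Pi_{j-1}c_j=s_j,$$
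$$\sum_{i\in\mathcal L}h_im_{il}^2=\sum_{i\in\mathcal L,\,i<l}h_i(c_i^\top q_l)^2\le q_l^\top\Pi_{l-1}^{-1}q_l=s_l.\qquad\blacksquare$$

Given $\omega$, knowing $\mathcal I$ is the same as knowing $(z_l)_{l\in\mathcal A}$. Thus (6) also contains the exact conditional density of the state. The assumed Gaussian is obtained by deleting the terms $\psi_j$, whose number grows without bound.

## IV. Statistical Properties and Conditions for the Gaussian Approximation

We begin with the effect of one loss. Define
$$b_0(\eta,r)=\frac{1+\theta(\eta\sqrt{1+r})}{1+(1+r)\theta(\eta)}=1+\frac{\sum_{j\ge1}\frac{\eta^{2j}}{(2j+1)!!}\big((1+r)^{j-1}-1\big)}{(1+r)^{-1}+\sum_{j\ge1}\frac{\eta^{2j}}{(2j+1)!!}}.$$
This function is nondecreasing in $r$. It is also nondecreasing in $\eta$, because the last fraction is a weighted mean of a nondecreasing sequence and raising $\eta$ shifts weight to later terms.

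**Lemma 1.** *Let $0<\eta\le\bar\eta$.*

1. *Let $z$ have a density on $[-\eta,\eta]$ proportional to $e^{-z^2/(2\tau)-W(z)}$, with $W$ convex. Then $\operatorname{Var}z\le\tau\big(1-\nu(\eta/\sqrt\tau)\big)$.*
2. *For all $u$,*
$$\frac{h}{b_0(\eta,r)}\le h+\psi''(u)\le\frac1{1-s}=h\big(1+(1+r)\theta(\eta)\big).\tag{9}$$
3. *If $r\le1$, then $\nu(\bar\eta)\le h\le2$, the derivatives of $\psi$ of orders three to six are bounded by $K$, and $|\psi''(u)|\le K(r+u^2)$.*

*Proof.* 1) Rescale so that $\tau=1$. Let $f$ be the given density. Choose $f_\mu\propto e^{\mu z-z^2/2}$ on the same interval with the same mean. The ratio $f/f_\mu$ is log-concave, so the set where it is at least one is an interval. The monic quadratic vanishing at the ends of that interval has nonpositive integral against $f-f_\mu$. Hence $f$ has no larger variance than $f_\mu$.

For $f_\mu$ we use duplicate variables, as in the proof of the GHS inequality [18]. Let $S$ and $D$ be the half-sum and half-difference of two independent samples. Their density is proportional to $e^{2\mu S-S^2-D^2}$ on $|S|+|D|\le\eta$. The function $\mathbb E[D^2\mid|S|]$ does not depend on $\mu$ and decreases in $|S|$. Relative to $\mu=0$, the law of $|S|$ is reweighted by the increasing function $\cosh(2\mu|S|)$. So the variance $2\mathbb ED^2$ is largest at $\mu=0$.

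2) Put $\tau=1-s$. Up to a constant,
$$\log L(u)=-\frac{u^2}{2\tau}+\log\int_{-\eta}^\eta e^{uz/\tau-z^2/(2\tau)}\,dz.$$
Thus $h+\psi''=1/\tau-\operatorname{Var}z/\tau^2$ under the tilted law. Now apply 1) and the identity $h=1/(\tau+\theta)$. The lower bound in (9) is attained at $u=0$.

3) The bounds on $h$ are immediate. The higher derivatives of $\log L$ are cumulants of $z/\tau$, which is bounded by $2\bar\eta$. Moreover $\psi''(0)=h(1/b_0-1)=O(r)$ and $\psi'''(0)=0$. Taylor's formula finishes the proof. ∎

For $0<S_1\le S_2$, let $\mathcal C(S_1,S_2)$ be the set of densities $e^{-V}$ with $V\in C^2$ and $S_2^{-1}\le\nabla^2V\le S_1^{-1}$.

If $V(x)=-\log\int e^{-U(x,z)}\rho(dz)$, then in any direction $p$,
$$V_{pp}=\mathbb E\,U_{pp}-\operatorname{Var}U_p,\tag{10}$$
where $z$ has law proportional to $e^{-U(x,z)}\rho(dz)$. In every use below, $U$ has bounded Hessian and is strongly convex in $z$, and $\rho$ has a bounded density. This justifies differentiating under the integral.

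**Lemma 2** (cf. [14]). *If $Y$ has a density in $\mathcal C(S_1,S_2)$ and $B$ has full row rank, then $BY$ has a density in $\mathcal C(BS_1B^\top,BS_2B^\top)$.*

*Proof.* We have $S_2^{-1}\ge B^\top(BS_2B^\top)^{-1}B$, so Prékopa's theorem gives the lower bound on the Hessian. For the upper bound, write $Y=S_1B^\top(BS_1B^\top)^{-1}x+z$ with $z\in\ker B$, and drop the variance in (10). ∎

The next lemma handles arrivals. It combines the Brascamp–Lieb inequality with the Holley–Stroock comparison [19], one coordinate at a time. Its second part is a version of Helffer's spectral gap criterion (see [20]), obtained here by the standard linearization of Prékopa's theorem.

**Lemma 3.** *Let $H\in C^2$ have bounded Hessian, with $\nabla^2H\ge\alpha I>0$. For $l$ in an index set $\mathcal W$, let $\pi_l:\mathbb R\to[\beta_*,1]$ be measurable, where $\beta_*>0$. Suppose that*
$$(1-\beta_*)\,\partial_l^2H\le\alpha_1\quad(l\in\mathcal W),\qquad0\le\alpha_1\le\alpha .$$
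*Then the law proportional to $e^{-H(\xi)}\prod_{l\in\mathcal W}\pi_l(\xi_l)$ has the following properties.*

1. *Its marginal on the coordinates outside $\mathcal W$ has a density $e^{-V}$, where $\nabla^2V$ is bounded and at least $\alpha I$.*
2. *If $\alpha_1<\alpha$, then $\operatorname{Var}F\le(\alpha-\alpha_1)^{-1}\mathbb E|\nabla F|^2$ for all square-integrable $F\in C^1$.*

*Proof.* Consider first one scalar variable $z$ with a weight $\pi$ taking values in $[\beta_*,1]$. Suppose that $U(x,z)-\alpha z^2/2$ is convex and that $(1-\beta_*)U_{zz}\le\alpha$. We claim that $-\log\int e^{-U}\pi\,dz$ is convex in $x$.

Let $\mathbb E_0$ refer to the conditional law of $z$ without the weight. Then
$$\operatorname{Var}U_p\le\frac{\operatorname{Var}_0U_p}{\mathbb E_0\pi}\le\frac{\mathbb E_0[U_{pz}^2/U_{zz}]}{\mathbb E_0\pi}\le\frac1{\beta_*}\,\mathbb E\frac{U_{pz}^2}{U_{zz}}.$$
Convexity gives $U_{pz}^2\le U_{pp}(U_{zz}-\alpha)\le\beta_*U_{pp}U_{zz}$. Hence $\operatorname{Var}U_p\le\mathbb EU_{pp}$, and the claim follows from (10).

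1) Apply the claim with $z=\xi_l$ and $U=H-\alpha|x|^2/2$, where $x$ collects the other coordinates. The new potential again has Hessian at least $\alpha I$. By (10), it inherits the upper bounds on second derivatives. Repeat for every $l\in\mathcal W$.

2) By truncation and mollification, it suffices to take $F$ smooth and compactly supported. Fix $0<\epsilon<\alpha-\alpha_1$, $\epsilon'>0$ and $\alpha_2\in(\alpha_1,\alpha-\epsilon)$. Put
$$H_\vartheta=H+\vartheta F+\tfrac12\vartheta^2G,\qquad G=|\nabla F|^2/\epsilon+\epsilon'.$$
At $\vartheta=0$, the Hessian of $H_\vartheta-\alpha_2|\xi|^2/2$ in $(\xi,\vartheta)$ is at least $\min(\alpha-\alpha_2-\epsilon,\epsilon')I$. So for small $|\vartheta|$ this function is jointly convex, and $(1-\beta_*)\partial_l^2H_\vartheta\le\alpha_2$ for $l\in\mathcal W$.

Integrate out the weighted coordinates by the claim, and the others by Prékopa's theorem. It follows that $-\log\int e^{-H_\vartheta}\prod_l\pi_l$ is convex near $\vartheta=0$. Its second derivative at zero is $\mathbb EG-\operatorname{Var}F$. Let $\epsilon'\downarrow0$ and $\epsilon\uparrow\alpha-\alpha_1$. ∎

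When $\beta=0$, the weights in (6) vanish on an interval and Lemma 3 does not apply. We will split an independent Gaussian summand off $e^{-H}$ and use it to smooth the weights. The next lemma shows that such a splitting survives a loss with the *same* constant $b$. Put
$$a=\frac1{1+2\bar\theta},\qquad\delta=\frac a2 .$$

**Lemma 4.** *There is a constant $K_1=K_1(\bar\eta)$ such that the following holds for $\kappa\le\kappa_0$ and $b=1+K_1\kappa$. In any dimension, let $0<aP\le S\le P$, let $s=c^\top Pc\le\kappa$, and let $0<\eta\le\bar\eta$. Put*
$$P_+=(P^{-1}+hcc^\top)^{-1},\qquad S_+=\Big(S^{-1}+\frac{cc^\top}{1-s}\Big)^{-1}.$$
*Then $aP_+\le S_+\le P_+$. If $f_0\in\mathcal C(S-\delta P,(b-\delta)P)$, then*
$$(f_0*\phi_{\delta P})(e)\,L(c^\top e)\ \propto\ (f_1*\phi_{\delta P_+})(e)$$
*for some $f_1\in\mathcal C(S_+-\delta P_+,(b-\delta)P_+)$.*

*Proof.* Since $s\le1/2$, we have $h\le1/(1-s)\le h/a$. This gives the first assertion. Put $q=Pc$, so that $P_+=P-\nu qq^\top$.

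*Construction of $f_1$.* Take independent variables
$$\zeta\sim f_0,\quad G\sim\mathcal N(0,\delta P),\quad n_1\sim\mathcal N(0,1-s-\delta/h),\quad n_2\sim\mathcal N(0,\delta/h).$$
The variance of $n_1$ is at least $(1-s)/2$. Set $e=\zeta+G$ and $z=c^\top e+n_1+n_2$. The left side in the lemma is proportional to the density of $e$ given $|z|\le\eta$.

The variable $y=c^\top G+n_2$ has variance $\delta/\nu$ and covariance $\delta q$ with $G$. Hence $G_+=G-\nu qy$ has law $\mathcal N(0,\delta P_+)$ and is independent of
$$x=\zeta+\nu qy,\qquad z=c^\top\zeta+y+n_1 .$$
Since $e=x+G_+$, we can take $f_1=e^{-V}\propto\int_{-\eta}^\eta e^{-U(x,z)}dz$, where $e^{-U}$ is the density of $(x,z)$. By Lemma 2, $\nabla^2U$ is bounded by the precision matrices of $(x,z)$ in Gaussian models for $\zeta$.

*Upper bound.* If $\zeta\sim\mathcal N(0,S-\delta P)$, then $x$ given $z$ has covariance $S_+-\delta P_+$. Thus $\nabla_x^2U\le(S_+-\delta P_+)^{-1}$. By (10), the same bound holds for $\nabla^2V$.

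*Lower bound.* Let $b\in[1,2]$ and $g\in\{a,b\}$. If $\zeta\sim\mathcal N(0,(g-\delta)P)$, then
$$\operatorname{Cov}x=M_g:=(g-\delta)P+\delta\nu qq^\top,\qquad\operatorname{Cov}(x,z)=gq,\qquad\operatorname{Var}z=1-s+gs.$$
Put $d_g=g-\delta+\delta\nu s$, so that $M_gc=d_gq$. In this model, $z$ given $x$ has mean $(g/d_g)c^\top x$ and variance
$$\tau_g=1-s+gs-g^2s/d_g .$$
Since $f_0\in\mathcal C((a-\delta)P,(b-\delta)P)$, it follows that
$$U=\tfrac12x^\top M_b^{-1}x+\frac{\big(z-(b/d_b)c^\top x\big)^2}{2\tau_b}+W,$$
where $W$ is convex and $W_{zz}\le1/\tau_a-1/\tau_b$.

Let $\epsilon=\tau_b/\tau_a-1$, which lies in $[0,1)$ for small $s$, and let $\tilde\nu=\nu(\eta/\sqrt{\tau_b})$. Fix $x$ and a direction $p$. Under the law of $z$ in (10), Lemma 1 and the Brascamp–Lieb inequality give
$$\operatorname{Var}z\le\tau_b(1-\tilde\nu),\qquad\operatorname{Var}W_p\le\tau_b\,\mathbb EW_{pz}^2\le\epsilon\,\mathbb EW_{pp}.$$
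Up to a term constant in $z$, we have $U_p=W_p-\chi z$, where $\chi=b\,c^\top p/(d_b\tau_b)$. The triangle and Cauchy–Schwarz inequalities now give
$$\operatorname{Var}U_p\le\frac{\chi^2\operatorname{Var}z}{1-\epsilon}+\mathbb EW_{pp}.$$
On the other hand, $\mathbb EU_{pp}=p^\top M_b^{-1}p+\tau_b\chi^2+\mathbb EW_{pp}$. By (10),
$$\nabla^2V\ge M_b^{-1}+\frac{b^2}{d_b^2\tau_b}\,\frac{\tilde\nu-\epsilon}{1-\epsilon}\,cc^\top .$$
The required lower bound is
$$\big((b-\delta)P_+\big)^{-1}=M_b^{-1}+\frac{\nu b}{(b-\delta)\,d_b\,(1-\nu s)}\,cc^\top .$$
It therefore suffices that $b\,\Xi\ge1$, where
$$\Xi(s,b,\eta)=\frac{(b-\delta)(1-\nu s)}{d_b\tau_b}\cdot\frac{\tilde\nu-\epsilon}{\nu(1-\epsilon)}.$$
By (2), $\Xi$ is smooth near the compact set $\{0\}\times[1,2]\times[0,\bar\eta]$, and it equals one on that set. Choose $K_1$ so that $\Xi\ge1-K_1s/2$ for small $s$. Then $b=1+K_1\kappa$ works once $\kappa$ is small and $K_1\kappa\le1$. ∎

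We now combine the last two lemmas. The two-scale variance decomposition below follows an idea of Bauerschmidt and Bodineau [21].

**Lemma 5.** *Let $\omega$ be $\kappa$-regular with $\kappa\le\kappa_0$, and let $b=1+K_1\kappa$. Given $\omega$, the following hold.*

1. *The vector $\xi^0$ has a density $e^{-V}$, where $\nabla^2V$ is bounded and at least $I/b$.*
2. *Every $F\in C^2$ with bounded Hessian satisfies*
$$\operatorname{Var}F(\xi)\le K\Big(\mathbb E|\nabla F|^2+\sum_{l\in\mathcal A_+}\sup|\partial_l^2F|^2\Big).\tag{11}$$

*Proof.* Start with $P=S=\Lambda_1^{-1}$ and $f_0=\phi_{(1-\delta)P}$. Multiply by the factors $L_j(m_j^\top\xi)$ in chronological order. By part 3) of Proposition 1, Lemma 4 applies at every step. At the end $P=I$, and
$$e^{-H}\propto e^{-\tilde H}*\phi_{\delta I},\qquad\frac{I}{b-\delta}\le\nabla^2\tilde H\le(\Lambda^{-1}-\delta I)^{-1},$$
where $\Lambda=I+\sum_{j\in\mathcal L}\big(\frac1{1-s_j}-h_j\big)m_jm_j^\top$.

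By (7) and (9), we have $I\le\Lambda\le I/a$, and $\Lambda_{ll}\le1+\kappa\bar\theta$ for $l\in\mathcal A_+$. On $[1,1/a]$, the function $x/(1-\delta x)$ is at most $1/(1-\delta)+4(x-1)$. Therefore
$$\partial_l^2\tilde H\le\frac1{1-\delta}+4\kappa\bar\theta\qquad(l\in\mathcal A_+).$$

The law (6) is the $\xi$-marginal of the joint law proportional to
$$e^{-\tilde H(\zeta)}\,\phi_{\delta I}(\xi-\zeta)\prod_{l\in\mathcal A_+}\pi_l(\xi_l).$$
The $\zeta$-marginal is proportional to $e^{-\tilde H}\prod_l(\pi_l*\phi_\delta)$. For every $\beta$, the smoothed weights lie between $\beta_*:=2\bar\Phi(\bar\eta/\sqrt\delta)$ and one. So Lemma 3 applies to $\zeta$ with
$$\alpha=\frac1{b-\delta},\qquad\alpha_1=(1-\beta_*)\Big(\frac1{1-\delta}+4\kappa\bar\theta\Big),$$
since $\alpha-\alpha_1\ge\beta_*/2$ when $\kappa_0$ is small.

The coordinates of $\xi^0$ carry no weights. Thus $\xi^0$ is the corresponding block of $\zeta$ plus an independent $\mathcal N(0,\delta I)$ vector. Lemmas 3 and 2 give 1).

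Given $\zeta$, the coordinates of $\xi$ are independent. Each difference $\Delta_l=\xi_l-\zeta_l$ has density at most $\phi_\delta/\beta_*$, so its second and fourth moments are at most $K$. Put $\bar F(\zeta)=\mathbb E[F\mid\zeta]$. Then $\partial_l\bar F=\operatorname{Cov}(F,\xi_l\mid\zeta)/\delta$, and Bessel's inequality gives $|\nabla\bar F|^2\le K\operatorname{Var}(F\mid\zeta)$. By Lemma 3,
$$\operatorname{Var}F=\mathbb E\operatorname{Var}(F\mid\zeta)+\operatorname{Var}\bar F\le K\,\mathbb E\operatorname{Var}(F\mid\zeta).$$

Apply the Efron–Stein inequality given $\zeta$. An unweighted coordinate is Gaussian and contributes at most $\delta\,\mathbb E(\partial_lF)^2$. For $l\in\mathcal A_+$, regard $F$ as a function $f$ of $\xi_l$ alone, and let $B_l=\sup|\partial_l^2F|$. Taylor's formula at $\zeta_l$ gives
$$\operatorname{Var}_lf\le2f'(\zeta_l)^2\,\mathbb E_l\Delta_l^2+\tfrac12B_l^2\,\mathbb E_l\Delta_l^4,\qquad f'(\zeta_l)^2\le2\,\mathbb E_lf'(\xi_l)^2+2B_l^2\,\mathbb E_l\Delta_l^2 .$$
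Summing over $l$ proves (11). ∎

With these lemmas in hand, we turn to the true error of Algorithm 1.

**Theorem 1 (Sufficient conditions).** *Under Assumptions 1 and 2, let $\omega$ be $\kappa$-regular. Suppose that one of the following holds:*

- *(a) $\kappa\le\kappa_0$ and $b=1+K_1\kappa$;*
- *(b) $\beta>0$, $b=b_0(\bar\eta,\kappa)$, and $(1-\beta)(1+\kappa\bar\theta)\,b\le1$.*

*Then, given $\omega$, the error has an even density $\exp(-V)$ with $\nabla^2V\ge(bP)^{-1}$. In particular,*
$$\mathbb E[e\mid\omega]=0,\qquad\mathbb E[ee^\top\mid\omega]\le bP,$$
*and every symmetric convex set $\mathcal K$ satisfies*
$$\Pr(e\in\mathcal K\mid\omega)\ge\int_{\mathcal K}\phi_{bP}.\tag{12}$$

*Proof.* In case (b), (7) and (9) give $\nabla^2H\ge I/b$. For $l\in\mathcal A_+$ they also give
$$\partial_l^2H\le1+(1+\kappa)\bar\theta s_l\le1+\kappa\bar\theta.$$
So Lemma 3 applies to (6) with $\beta_*=\beta$ and $\alpha=\alpha_1=1/b$. In case (a), use Lemma 5 instead. In both cases, Lemma 2 and (4) give the Hessian bound for $e=T\Pi_\ell^{1/2}\xi^0$.

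The covariance bound is the Brascamp–Lieb inequality for linear functions. The ratio $\exp(-V)/\phi_{bP}$ is even and log-concave. Applying Royen's inequality to its level sets gives (12). ∎

*Example 1.* Let $\bar\eta=1$, so that $\bar\theta\approx0.4107$. If $\kappa=0.1$ and $\beta\ge0.05$, condition (b) holds with $b<1.007$. If $\kappa=1$ and $\beta\ge0.37$, it holds with $b<1.12$. In the second case the true covariance exceeds the reported one by less than 12%, for every system, time and $1$-regular pattern.

The next theorem is the main result. It gives a quantitative form of both the hypothesis and the conclusion of [4, Proposition 1]. Let $x^*=\mathbb E[x\mid\mathcal I]$ be the exact MMSE estimate.

**Theorem 2 (Gaussian approximation).** *Under Assumptions 1 and 2, let $\beta\in[0,1)$ and let $\omega$ be $\kappa$-regular with $\kappa\le\kappa_0$.*

1. *For every $d\times n$ matrix $B$ of rank $d$,*
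$$\mathbb E\Big[\mathrm{KL}\big(\operatorname{Law}(Bx\mid\mathcal I)\,\big\|\,\mathcal N(B\hat x,BPB^\top)\big)\,\Big|\,\omega\Big]\le Kd\kappa^2.\tag{13}$$
2. *The reported covariance satisfies*
$$(1-K\kappa)P\le\mathbb E[ee^\top\mid\omega]\le(1+K\kappa)P.$$
3. *The estimate satisfies $\mathbb E[(\hat x-x^*)(\hat x-x^*)^\top\mid\omega]\le K\kappa^2P$, and*
$$\mathbb E[ee^\top\mid\omega]\le(1+K\kappa^2)\,\mathbb E[(x-x^*)(x-x^*)^\top\mid\omega].$$

*The constants $K$ and $\kappa_0$ depend only on $\bar\eta$.*

*Proof.* All expectations are conditional on $\omega$. Let $D=\nabla_{\xi^0}\sum_{j\in\mathcal L}\psi_j(u_j)$. By (6), the conditional density of $\xi^0$ given $\mathcal I$ has logarithmic gradient $-\xi^0-D$. The key estimate is
$$\mathbb E[DD^\top]\le K\kappa^2I.\tag{14}$$

For $j\in\mathcal L$, apply (11) to $u_j=m_j^\top\xi$ and then to $u_j^2$. Since $\mathbb Eu_j=0$ and $|m_j|^2\le\kappa$, we obtain $\mathbb Eu_j^2\le K\kappa$ and $\mathbb Eu_j^4\le K\kappa^2$. Lemma 1 then gives $\mathbb E\,\psi_j''(u_j)^2\le K\kappa^2$.

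Let $p$ be a unit vector in the $\xi^0$-coordinates, and put $\chi_j=m_j^\top p$. By (7) and $h_j\ge\nu(\bar\eta)$, we have $\sum_j\chi_j^2\le K$. The function
$$F=p^\top D=\sum_j\chi_j\psi_j'(u_j)$$
is odd, so it has mean zero. The first inequality in (7) gives
$$\mathbb E|\nabla F|^2=\mathbb E\Big|\sum_j\chi_j\psi_j''(u_j)m_j\Big|^2\le\sum_j\frac{\chi_j^2}{h_j}\,\mathbb E\,\psi_j''(u_j)^2\le K\kappa^2 .$$
The other two inequalities in (7), together with $|\psi_j'''|\le K$, give
$$\sum_{l\in\mathcal A_+}\sup|\partial_l^2F|^2\le K\sum_{l\in\mathcal A_+}\Big(\sum_jm_{jl}^2\Big)\Big(\sum_j\chi_j^2m_{jl}^2\Big)\le K\kappa\sum_j\chi_j^2|m_j|^2\le K\kappa^2 .$$
Now (11) proves (14).

1) Write $Be=(BPB^\top)^{1/2}O\xi^0$, where $OO^\top=I_d$. Given $\mathcal I$, the density of $O\xi^0$ relative to $\phi_I$ has logarithmic gradient $-\mathbb E[OD\mid O\xi^0,\mathcal I]$. By the inequalities of Gross and Jensen, the left side of (13) is at most $\frac12\mathbb E|OD|^2\le Kd\kappa^2$.

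2) Integration by parts gives
$$\mathbb E(p^\top\xi^0)^2=1-\mathbb E[(p^\top\xi^0)(p^\top D)].$$
By Lemma 5, (14) and Cauchy–Schwarz, the last term is at most $K\kappa$ in absolute value. Now use (4).

3) Integration by parts also gives $\mathbb E[\xi^0\mid\mathcal I]=-\mathbb E[D\mid\mathcal I]$. Hence
$$x^*-\hat x=-T\Pi_\ell^{1/2}\,\mathbb E[D\mid\mathcal I],$$
and (14) gives the first bound. The second follows from the first, from 2), and from the orthogonality of $x-x^*$ and $x^*-\hat x$. ∎

*Example 2 (the order in (13) is sharp).* Take $n=m=1$, $A=C_1=R_1=\eta=1$, $Q=0$ and $P_0=\kappa$. Consider $\lceil1/\kappa\rceil$ consecutive losses. Then $\kappa/6\le m_j^2\le\kappa$. As $\kappa\to0$, $\psi_j^{(4)}(0)$ tends to minus the fourth cumulant of a standard normal truncated to $[-1,1]$. This limit is about $0.09$.

On $|\xi|\le1$, the logarithm of the ratio of the true density to the assumed one is therefore a quartic polynomial with leading coefficient of exact order $\kappa$, plus $O(\kappa^2)$. It is at least a constant times $\kappa$ in absolute value on a set of length one. So the total variation distance is at least a constant times $\kappa$. By Pinsker's inequality, the relative entropy is at least a constant times $\kappa^2$.

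We next turn to the offline predictions of [4]. For deterministic thresholds, put
$$\lambda=1-(1-\beta)\big(1-2\bar\Phi(\eta)\big)\big(1-\nu(\eta)\big)$$
in each slot. Let $\bar P$ be the MARE iterate, obtained by using $t=\lambda$ in step 4. Let $P^\circ$ be the iterate obtained by using $t=\nu(\eta)$.

**Theorem 3 (Power consumption and the MARE).** *Under Assumptions 1 and 2, let the thresholds be deterministic. Suppose that $C_iP^\circ C_i^\top\le\kappa R_i$ before every slot with $\eta>0$, where $\kappa\le\kappa_0$.*

1. *Given any past pattern, the probability of using high power in the next slot differs from $2\bar\Phi(\eta)$ by at most $K\kappa^2$.*
2. *At all times, $(1-K\kappa)\bar P\le\mathbb E[ee^\top]\le(1+K\kappa)\bar P$.*

*Proof.* The map $g_t$ is increasing and concave in its argument, and decreasing in $t$ [22, Lemma 1]. Since $\lambda\ge\nu$, both $P$ and $\bar P$ are at most $P^\circ$. So every pattern of positive probability is $\kappa$-regular. A slot with $\eta=0$ uses high power almost surely and has $t=\lambda=1$.

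1) For $\eta>0$, the conditional probability of low power is $\mathbb E[L(u)\mid\omega]$. The function $L$ is even and has bounded derivatives up to order four. Theorem 2 gives $|\mathbb E[u^2\mid\omega]-s|\le K\kappa^2$. Applying (12) to slabs gives $\mathbb E[u^4\mid\omega]\le K\kappa^2$. Hence
$$\mathbb E[L(u)\mid\omega]=L(0)+\tfrac12L''(0)s+O(\kappa^2).$$
The same expansion holds for $u\sim\mathcal N(0,s)$, and in that case $\mathbb EL(u)=1-2\bar\Phi(\eta)$.

2) By 1), the mean of $t_j$ given the past pattern is $\lambda_j+O(\kappa^2)$, and $\lambda_j\ge\nu(\bar\eta)$. In the static model, put
$$\Gamma_j=T_k^\top C_i^\top C_iT_k/R_i,\qquad J=I+\sum_j\lambda_j\Gamma_j.$$
By (3), $\mathbb E[\Pi_\ell^{-1}]\le(1+K\kappa)J$. Convexity of matrix inversion gives $\mathbb E\Pi_\ell\ge J^{-1}/(1+K\kappa)$.

Since $g_t$ is affine in $t$, (3) also gives
$$\mathbb E[\Pi_j\mid\text{past pattern}]\le\Big(\Pi_{j-1}^{-1}+\frac{\lambda_j\Gamma_j}{1+K\kappa}\Big)^{-1}.$$
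The right side is increasing and concave in $\Pi_{j-1}$. Induction therefore yields $\mathbb E\Pi_\ell\le(1+K\kappa)J^{-1}$.

By (3) again, $TJ^{-1}T^\top\le\bar P\le(1+\kappa)TJ^{-1}T^\top$. Thus $\mathbb EP$ and $\bar P$ agree up to a factor $1\pm K\kappa$. Averaging part 2) of Theorem 2 over patterns completes the proof. ∎

Finally, we show that the constant $\kappa_0$ cannot be replaced by an arbitrary finite bound, whatever factor is allowed in the conclusion.

**Theorem 4 (Necessity of a restriction on the SNR).** *There are a system with $n=3$ and $m=4$, and constants $\kappa_2<\infty$ and $\beta_0>0$, with the following property. Let all thresholds equal $2$, and let $0\le\beta\le\beta_0$. For every $b<\infty$, there are an initial covariance and a $\kappa_2$-regular pattern for which $\mathbb E[ee^\top\mid\omega]\le bP$ fails.*

*Proof.* Take $A=\operatorname{diag}(0,0,1)$, $Q=\operatorname{diag}(1,1,0)$, $R_i=\varrho\le0.01$, and
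$$C_1=(1,0,0),\quad C_2=(0,1,0),\quad C_3=(1,1,0),\quad C_4=(1,-1,1).$$
Let $P_0=\operatorname{diag}(1,1,0.01/N)$. Let $\omega$ repeat (loss, loss, arrival, arrival) for $N$ periods. This pattern is $\kappa_2$-regular with $\kappa_2=3/\varrho$, and $P_{33}\le0.01/N$ throughout.

In each period, the first two state coordinates are fresh standard normals $a_1,a_2$. Since $1-\nu(2)>0.77$, along $\omega$ we have $2.48\le2\sigma\le2.9$ in slots 3 and 4. Before slot 4, the estimates of $a_1$ and $a_2$ are equal. Let $d_k$ be the error in the third coordinate after period $k$, and put $\chi_k=a_1-a_2+v_k^4$. The unnormalized innovation in slot 4 is $d_{k-1}+\chi_k$, and
$$d_k=d_{k-1}-\gamma_k(d_{k-1}+\chi_k),\qquad0\le\gamma_k\le0.01/N.\tag{15}$$

Suppose that $d_0\in[5,6]$. Suppose also that in every period $a_1,a_2\in[1.7,1.8]$ and all four noises are at most $0.01$ in absolute value. Then $d_k$ stays in $[4,6]$. The first two packets of each period use low power and the last two use high power. Hence $\Pr(\omega)\ge p_0^N$ for some $p_0>0$ that does not depend on $N$, on $\varrho\le0.01$, or on $\beta\le1/2$.

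Now consider the event that $\omega$ occurs and $|d_N|\le0.4$. There are two cases.

*Case 1: $\sum_k|\chi_k|\le5N$.* Running (15) backward shows that $|d_k|\le0.9$ for all $k$. In a period with $|d_{k-1}|\le0.9$, two losses followed by two high-power transmissions require
$$|a_i+v_k^i|\le2.01\ \ (i=1,2),\qquad|a_1+a_2+v_k^3|>2.48,\qquad|a_1-a_2+v_k^4|>1.58 .$$
Since $|a_1+a_2|+|a_1-a_2|=2\max_i|a_i|$, some noise must exceed $0.01$ in absolute value. The only alternative is that a low-power packet arrives in slot 3 or 4. By successive conditioning, this case has probability at most $p_1^N$, where $p_1=2\beta+8\bar\Phi(0.01/\sqrt\varrho)$.

*Case 2: $\sum_k|\chi_k|>5N$.* The losses give $|\chi_k|\le4.02+|v_k^1|+|v_k^2|+|v_k^4|$. So the absolute values of these $3N$ noises sum to more than $N/2$. By the Chernoff bound, this has probability at most $p_2^N$, where $p_2\to0$ as $\varrho\to0$.

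Fix $\varrho$ and $\beta_0\le1/2$ so small that $p_1,p_2\le p_0/2$. Then $\Pr(|d_N|\le0.4\mid\omega)\le2^{1-N}$. For large $N$ we get $\mathbb E[d_N^2\mid\omega]\ge0.1$, whereas $P_{33}\le0.01/N$. ∎

## V. Concluding Remarks

With bounded thresholds and small per-measurement SNR, the Gaussian assumption behind innovation-based power scheduling is accurate, and its errors do not accumulate over time or dimension. In this regime the recursive filter is MMSE to second order, its confidence regions are valid after a small inflation, and the MARE tracks its true error. Apart from the MARE, which describes an average, these statements hold for each arrival pattern.

Three limitations remain. First, the constants in Theorem 2 deteriorate quickly as $\bar\eta$ grows and have not been optimized. Second, the critical SNR lying between Theorems 1 and 4 is not identified. Third, the patterns in Theorem 4 are exponentially rare, so that theorem does not settle the accuracy of the approximation on typical patterns at high SNR.
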